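# A SHORT PROOF OF THE OPTIMAL RATE FOR CONSENSUS CLUSTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that $N$ noisy clusterings of the same $n$ objects are observed, each with its own arbitrary names for the clusters. Zhou, Dudeja and Amini showed that, under a random perturbation model, one local refinement of a good initial consensus has misclassification rate at most $e^{-(1-o(1))NI}$. Here $I$ is the error exponent of an oracle that knows how the names correspond. We give a short, self-contained proof of this theorem under its original assumptions. The key observation is that the conditional mean of the refinement score is exactly an affine function of the oracle log-likelihood. This removes the case analysis and the asymptotic expansions of the original proof, and gives a finite-sample bound that holds for all initializations at once.

## 1 INTRODUCTION

Consensus clustering combines several partitions of a set of objects into one. A partition of $n$ objects into $K$ groups can be recorded as a label vector in $[K]^n$, where $[K]=\{1,\dots,K\}$. The names of the groups are arbitrary, so the error of a label vector $z$ relative to the truth $z^*$ is measured by

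$$\operatorname{Mis}(z,z^*)=\min_\pi\frac1n\sum_{i=1}^n 1\{\pi(z_i)\ne z_i^*\},$$

where $\pi$ ranges over the permutations of $[K]$.

If all inputs used the same names, one could take a plurality vote for each object. The main theorem of Zhou, Dudeja and Amini [7, Theorem 2] says that the error exponent of this vote can be reached without matching the names. One starts from a sufficiently accurate clustering and moves each object to the cluster whose members it accompanies most often, on average.

**Our contributions**

1. We give a simpler proof of this theorem (Theorem 2 below). All parameters may vary with $n$, the clusters may be unbalanced, and the initializer may depend on the data. The proof uses Markov's inequality and three scalar inequalities: $1+x\le e^x$, $e^x\le1+x+x^2$ for $|x|\le1$, and $x\le\sinh x$ for $x\ge0$.

2. The proof gives an explicit finite-sample bound (Theorem 1). When the noise probability $p$ is at most $1/2$, this bound reduces the factor $K/p$ in the assumptions to powers of $\log(K/p)$ (Corollary 1).

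**Related work** The only earlier proof that we know of is in [7, Appendices D.3–D.4]. Section 3.3 describes what we keep from it and what we remove. Bounding a testing error by the mean of a power of the likelihood ratio is classical [1; 2]. Gao, Lu and Zhou [3] use this method to find the exact exponent for supervised label aggregation, and they also treat perturbed log-likelihoods. Refinement by size-normalized connection counts appears in community detection [4]. Controlling an update by an ideal error, computed from the true labels, is the organizing idea of Gao and Zhang [5]. See [6] for a recent oracle comparison in the stochastic block model. Our proofs do not invoke any result from these works.

## 2 MODEL AND ALGORITHM

### 2.1 RANDOM PERTURBATIONS

Let $K\ge2$ and $0<p<1$. Nothing is lost by this restriction: for $K=1$ there are no errors, and assumption (a) of Theorem 2 excludes $p\in\{0,1\}$. Put

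$$q=\frac pK,\qquad a=1-p+q,\qquad f_k(\ell)=\begin{cases}a,&\ell=k,\\ q,&\ell\ne k.\end{cases}$$

Thus $f_k$ is the law of a label $k$ that is redrawn uniformly from $[K]$ with probability $p$.

**Definition 1** (Random perturbation model, RPM [7]). Fix $z^*\in[K]^n$. Draw $y_{ji}\sim f_{z_i^*}$ independently for $j\in[N]$ and $i\in[n]$. The $j$th input clustering is $(\pi_j(y_{ji}))_{i=1}^n$, where $\pi_j$ is an unobserved permutation of $[K]$.

The average association matrix of the inputs does not depend on the permutations. Its entries are

$$\bar X_{iu}=\frac1N\sum_{j=1}^N1\{y_{ju}=y_{ji}\}\in[0,1].$$

We write $n_{\min}$ for the size of the smallest true cluster, and set

$$m=n_{\min}-1,\qquad d(z)=n\operatorname{Mis}(z,z^*).$$

### 2.2 LOCAL REFINEMENT

The following is [7, Algorithm 3] with equal weights, written for label vectors.

---

**Algorithm 1** Local refinement of an initial vector $z\in[K]^n$.

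1. For each $i\in[n]$ and $k\in[K]$, let $C_{ik}(z)=\{u\ne i:z_u=k\}$.
2. Let the score $S_{ik}(z)$ be the average of $\bar X_{iu}$ over $u\in C_{ik}(z)$.
3. Return $\widehat z(z)$, where $\widehat z_i(z)\in\arg\max_kS_{ik}(z)$.

---

Ties may be broken in any way. We give an empty set the score $0$, a convention that does not affect Theorem 2 (see Appendix A.3).

## 3 OPTIMAL RATE

### 3.1 THE SCORE AND THE SUPERVISED ORACLE

An oracle that sees $y_{1i},\dots,y_{Ni}$ labels object $i$ by maximizing the log-likelihood $\sum_j\log f_k(y_{ji})$ over $k$. Its exponent $I$, as defined in [7, Eqn (11)], is given by

$$e^{-I}=2\sqrt{aq}+(K-2)q=\sum_{\ell=1}^K\sqrt{f_k(\ell)f_c(\ell)},\qquad k\ne c.\tag{1}$$

Given the same labels, the score $S_{ik}(z^*)$ has conditional mean $\frac1N\sum_jf_k(y_{ji})$. So the refinement adds probabilities where the oracle adds their logarithms. But these probabilities take only two values, and on a set of two points the logarithm is affine.

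**Proposition 1.** *Let $\lambda=\dfrac{\log a-\log q}{2(a-q)}>0$. For all $k,c,\ell\in[K]$,*

$$e^{\lambda(f_k(\ell)-f_c(\ell))}=\sqrt{f_k(\ell)/f_c(\ell)}.\tag{2}$$

*Moreover, $a\lambda^2\le1/(4q)$ and $\lambda\le1/(2q)$.*

### 3.2 REACHING THE ORACLE RATE

Identity (2) leads to the following bound.

**Theorem 1** (Finite-sample bound). *Assume the RPM with $m\ge\lambda$, and let $\alpha\in(0,1)$. With probability at least $1-\alpha$, simultaneously for all $z\in[K]^n$,*

$$\operatorname{Mis}(\widehat z(z),z^*)\le\frac K\alpha\exp\Big(-NI+\frac{2N}{m}\big(a\lambda^2+\lambda\,d(z)\big)\Big).\tag{3}$$

The term $a\lambda^2$ accounts for the noise in the labels of the other objects, and $\lambda\,d(z)$ accounts for the initial mistakes. Since (3) holds for all $z$ on one event, a data-dependent initializer can be substituted into it. This gives the main theorem.

**Theorem 2** (Zhou, Dudeja and Amini [7, Theorem 2]). *Assume the RPM, and let $\widehat z=\widehat z(\widetilde z)$ for a possibly data-dependent $\widetilde z$. Suppose that*

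*(a) $n_{\min}\,p\,(1\wedge I)/K\to\infty$ and $NI/\log K\to\infty$.*

*Suppose also that, for some $\delta$ with $Kn\delta/(n_{\min}pI)=o(1)$, either*

*(b1) $\mathbb P(\operatorname{Mis}(\widetilde z,z^*)\le\delta)=1-o(1)$, or*

*(b2) $\mathbb E[\operatorname{Mis}(\widetilde z,z^*)]\le\delta$.*

*Then there is a deterministic $\eta=o(1)$ such that*

$$\mathbb P\big(\operatorname{Mis}(\widehat z,z^*)\le e^{-(1-\eta)NI}\big)=1-o(1).\tag{4}$$

When $p$ stays away from $1$, the quantity $\lambda$ is only logarithmic in $K/p$, and the same argument needs less.

**Corollary 1.** *Assume the RPM with $p\le1/2$, and put $L=\log(K/p)$. Suppose that $NI/\log K\to\infty$, that $n_{\min}/L^2\to\infty$, and that (b1) or (b2) holds with $n\delta=o(n_{\min}/L)$. Then (4) holds for some $\eta=o(1)$.*

For example, fix $p\le1/2$ and let $K\to\infty$. Theorem 2 requires $n_{\min}\gg K$ and $o(n_{\min}/K)$ initial mistakes. Corollary 1 requires only $n_{\min}\gg\log^2K$ and $o(n_{\min}/\log K)$ initial mistakes.

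### 3.3 LITERATURE COMPARISON

Like the proof in [7], ours is an exponential moment argument. From [7] we keep the comparison with the scores at the true labels, the conditioning on the label of the object being updated, and the use of Markov's inequality. Our $\lambda$ equals their $t/(1-p)$, where $t=\frac12\log(a/q)$. The proof is simpler in three respects.

**No cases or expansions.** In [7, Lemma 3], the connection counts are described as a mixture of three products of binomial laws. The moment generating function is expanded to first order for two components and to second order for the third. The leading terms are then optimized over $t$. Here the conditional mean is handled exactly by (2), for every value of the label, and $I$ appears directly through (1). The whole calculation is display (9) below.

**No remainders to recombine.** The expansions in [7] leave factors $e^{o(t)}$, which must then be converted to $e^{o(I)}$. This step needs more care than it receives there. For $K=2$ and $p\to1$ we have $t\sim1-p$ but $I\sim(1-p)^2/2$, so an $o(t)$ term need not be $o(I)$. Our calculation has a single explicit error factor, $e^{2a\lambda^2/m}$. It does not depend on the label, so it comes out of the sum in (1).

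**No second tail bound.** In [7], a tail bound for the true initialization (Lemma 3) is followed by another for a ball of initializations (Lemma 2), with the counts and the cluster sizes perturbed separately. Here a one-line comparison of averages bounds the error of every initialization by a multiple of one random variable. It remains only to bound the mean of that variable.

## 4 CONCLUSION AND DISCUSSION

Under the RPM, local refinement reaches the supervised exponent because its score is a noisy affine function of the supervised log-likelihood. The noise and the initial mistakes cost at most $(1+d(z))/(qm)$ in the exponent per input. The assumptions of Theorem 2 make this cost $o(I)$.

**Non-uniform noise.** Identity (2) relies on $f_k(\ell)$ taking only two values. For a general confusion matrix, the mean score is no longer affine in the log-likelihood, and we make no claim that this refinement attains the oracle exponent.

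## A PROOFS

### A.1 PROOF OF PROPOSITION 1

For $x,x'\in\{a,q\}$ we have $\lambda(x-x')=\frac12\log(x/x')$ by the definition of $\lambda$. This is (2). Next, with $t=\frac12\log(a/q)>0$,

$$\lambda=\frac{t}{a-q}\le\frac{\sinh t}{a-q}=\frac1{2\sqrt{aq}}.$$

Both bounds follow, the second because $a\ge q$. $\square$

### A.2 PROOF OF THEOREM 1

Write $C_{ik}^*=C_{ik}(z^*)$ and $S_{ik}^*=S_{ik}(z^*)$, and note that $|C^*_{ik}|\ge m>0$. Define

$$\Delta_{ik}=S^*_{ik}-S^*_{i,z_i^*},\qquad W=\frac1n\sum_{i=1}^n\sum_{k\ne z_i^*}e^{\lambda N\Delta_{ik}}.$$

We show that

$$\operatorname{Mis}(\widehat z(z),z^*)\le e^{2\lambda Nd(z)/m}\,W\quad\text{for every }z,\tag{5}$$

$$\mathbb E[W]\le Ke^{-NI+2Na\lambda^2/m}.\tag{6}$$

The theorem follows, since $W\le\mathbb E[W]/\alpha$ with probability at least $1-\alpha$.

**Proof of (5).** Renaming the clusters of $z$ and $\widehat z(z)$ by the same permutation, we may assume that $z$ and $z^*$ differ in exactly $d=d(z)$ places. Fix $i$ and $k$. The numbers $x_u=\bar X_{iu}-S_{ik}(z)$ lie in $[-1,1]$ and sum to zero over $C_{ik}(z)$. The symmetric difference of $C_{ik}(z)$ and $C^*_{ik}$ has at most $d$ elements, so

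$$|S^*_{ik}-S_{ik}(z)|=\frac1{|C^*_{ik}|}\Big|\sum_{u\in C^*_{ik}}x_u-\sum_{u\in C_{ik}(z)}x_u\Big|\le\frac dm.\tag{7}$$

If $\widehat z_i(z)=k\ne z_i^*$, then $S_{ik}(z)\ge S_{i,z_i^*}(z)$, and (7) gives $\Delta_{ik}\ge-2d/m$. Each such object $i$ therefore contributes at least $e^{-2\lambda Nd/m}/n$ to $W$. This proves (5).

**Proof of (6).** Fix $i$, put $c=z_i^*$, and fix $k\ne c$. Then $\lambda N\Delta_{ik}$ is the sum of the i.i.d. variables

$$T_j=\sum_{u\in C^*_{ik}\cup C^*_{ic}}\theta_u1\{y_{ju}=y_{ji}\},\quad j\in[N],\qquad\text{where}\quad\theta_u=\begin{cases}\lambda/|C^*_{ik}|,&u\in C^*_{ik},\\-\lambda/|C^*_{ic}|,&u\in C^*_{ic}.\end{cases}$$

The weights satisfy $|\theta_u|\le\lambda/m\le1$ and $\sum_u\theta_u^2\le2\lambda^2/m$. Given $y_{ji}=\ell$, the indicators in $T_j$ are independent Bernoulli variables with means $\mu_u=f_{z_u^*}(\ell)\le a$. Their moment generating functions satisfy

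$$1+\mu_u(e^{\theta_u}-1)\le1+\mu_u(\theta_u+\theta_u^2)\le e^{\mu_u\theta_u+a\theta_u^2}.\tag{8}$$

Multiply (8) over $u$, noting that $\sum_u\mu_u\theta_u=\lambda(f_k(\ell)-f_c(\ell))$, and average over $\ell\sim f_c$. By (2) and (1),

$$\mathbb E[e^{T_j}]\le e^{2a\lambda^2/m}\sum_\ell f_c(\ell)\,e^{\lambda(f_k(\ell)-f_c(\ell))}=e^{2a\lambda^2/m}\sum_\ell\sqrt{f_k(\ell)f_c(\ell)}=e^{2a\lambda^2/m-I}.\tag{9}$$

Raising this to the power $N$, summing over $k\ne c$ and averaging over $i$ gives (6). $\square$

### A.3 PROOF OF THEOREM 2

By (a), $qn_{\min}\to\infty$. Hence $m\sim n_{\min}$, and eventually $m\ge1/(2q)\ge\lambda$, so Theorem 1 applies. Proposition 1, assumption (a) and the condition on $\delta$ give

$$0<\rho:=\frac{2(a\lambda^2+\lambda n\delta)}{mI}\le\frac{1+n\delta}{qmI}\to0.$$

Let $R=2(a\lambda^2+\lambda\,d(\widetilde z))/(mI)$. Assumption (b1) says that $\mathbb P(R\le\rho)\to1$, and (b2) says that $\mathbb E[R]\le\rho$. Either one implies $\mathbb P(R\le\sqrt\rho)\to1$, the second by Markov's inequality.

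Now take $\alpha=1/(NI)\to0$ and $z=\widetilde z$ in (3). With probability $1-o(1)$,

$$\operatorname{Mis}(\widehat z,z^*)\le KNI\,e^{-(1-R)NI}\le e^{-(1-\eta)NI},\qquad\eta:=\sqrt\rho+\frac{\log K+\log(NI)}{NI}.$$

Since $NI/\log K\to\infty$ and $K\ge2$, we have $\eta\to0$. $\square$

*Remark on empty clusters.* By (1), $e^{-I}\ge Kq=p$, so $qI\le p\log(1/p)<1$. The hypotheses thus imply $n\delta=o(m)$, and so $d(\widetilde z)<m$ with probability $1-o(1)$. On that event no $C_{ik}(\widetilde z)$ is empty. Theorem 2 therefore holds under any convention for empty sets.

### A.4 PROOF OF COROLLARY 1

Besides (b1) or (b2), the proof of Theorem 2 needs only that $m\ge\lambda$ eventually, $\rho\to0$ and $NI/\log K\to\infty$. For $p\le1/2$ we have $a-q\ge1/2$ and $a+q\le1$. Hence $\lambda\le\log(a/q)\le L$, and

$$I\ge1-e^{-I}=(\sqrt a-\sqrt q)^2\ge\frac{(a-q)^2}{2(a+q)}\ge\frac18.$$

Since $L>1$, the assumptions give $m\sim n_{\min}$, $m/\lambda\to\infty$ and $\rho\le16(L^2+Ln\delta)/m\to0$. $\square$
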